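# Covering the kernels of multivariate matrix polynomials by small subspaces, and fast methods for multiparameter eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections reduce a singular polynomial eigenvalue problem to the size of its normal rank. We show that much smaller projections suffice if several are used. Let $P$ be a complex matrix polynomial of degree $d$ in $k$ variables with $n$ columns. For all $m$ and $r$ there are $(4r)^k$ subspaces of dimension $O_k\big((m+dn/r)\log^k(n/\varepsilon)\big)$ such that every kernel of $P(\lambda)$ of dimension at most $m$ lies within $\varepsilon$ of one of them. No spectral gap, symmetry, or regularity is assumed, and the exponent $k$ is sharp.

A computable variant gives randomized algorithms for fixed $k$. Given a $k$-parameter eigenvalue problem with $n\times n$ matrices of norm at most one, we approximate all $n^k$ eigenvalues of an $\varepsilon$-close problem in $n^{\max(k,\omega)+\eta}\operatorname{polylog}(1/\varepsilon)$ bit operations. Here $\omega$ is the exponent of matrix multiplication and $\eta>0$ is fixed. For $k\ge3$ this is nearly linear in the number of eigenvalues. The same bound holds for the well-conditioned eigenvalues in the unit polydisc of polynomial and rectangular problems of fixed degree.

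## 1. Introduction

We study the kernels of a matrix polynomial in $k$ complex variables,
$$P(\lambda)=\sum_{|\alpha|\le d}\lambda^\alpha A_\alpha,\qquad \lambda\in\mathbb C^k,\quad d\ge1, \tag{1}$$
whose coefficients have $n$ columns and any number of rows. The polynomial may be singular. Such kernels contain the eigenvectors of parameter-dependent matrices and the solutions of parameter-dependent linear systems. They also appear in the *$k$-parameter eigenvalue problem*
$$W_i(\lambda)\,x_i:=(A_{i0}+\lambda_1A_{i1}+\dots+\lambda_kA_{ik})\,x_i=0,\qquad x_i\ne0,\quad i=1,\dots,k, \tag{2}$$
which has $n^k$ eigenvalues $\lambda$ for generic $n\times n$ matrices $A_{ij}$.

The classical treatment of (2) eliminates all variables but one by Kronecker products [1]. Hochstenbach, Mehl, and Plestenjak [16] apply such an elimination to bivariate polynomial systems and to zero-group-velocity (ZGV) points. They show that the resulting singular matrix polynomial can be projected to the size of its normal rank before it is linearized. In these applications the normal rank is still of order $n^2$, so a dense solver needs order $n^6$ operations. For (2) the corresponding cost is $n^{3k}$.

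This leads to the question of how far one can project *before* eliminating. One small subspace cannot work, because the eigenvectors usually span $\mathbb C^n$. Theorem 3.2 shows that a small family of subspaces does. For fixed $k$ and $d$, and up to logarithmic factors, $(n/D)^k$ subspaces of dimension $D$ approximate all kernels of bounded dimension, throughout $\mathbb C^k$. Proposition 3.3 gives a matching lower bound.

A recursion based on this fact solves (2), up to a small backward error, at a cost with exponent $\max(k,\omega)+\eta$ (Theorem 5.2). For $k\ge3$ the exponent cannot be smaller than $k$, as there are $n^k$ eigenvalues. The same recursion finds the well-conditioned solutions, with $\lambda$ in the unit polydisc, of any system that is linear in $x\in\mathbb C^n$ and polynomial in $\lambda$ (Theorem 4.1). These algorithms are complexity results. Their logarithmic factors have large exponents, and we do not claim that they are practical as stated.

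Existing bounds for reduced bases of parameter-dependent eigenvectors, such as [17, 22], use analyticity and assume a gap around the wanted eigenvalues. The closest results without a gap concern diagonal real polynomials, that is, arrangements of hypersurfaces. They are the cutting lemma of Chazelle and Friedman [7] and the polynomial partitions of Guth and Katz [14, 15]. Theorem 3.2 is a counterpart for complex variables and noncommuting coefficients.

The proofs combine several known ideas: bases of maximal volume, the radial isotropic position of Barthe and Forster [3, 12], an iteration modeled on Donaldson's balanced metrics [10], and null spaces of block Macaulay matrices [23]. The recursion follows the pattern of Chazelle's hierarchical cuttings [6]. Random projection, bordering, and residual tests are used in the spirit of [16].

Section 2 collects the tools, and Section 3 proves the covering theorems. The algorithms are given in Section 4. In Section 5 they are applied to eigenvalue problems and compared with operator determinants. Further applications and conclusions follow in Sections 6 and 7. Two estimates for random perturbations are proved in the appendix.

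## 2. Preliminaries

We use the Euclidean and spectral norms, and $\|P\|$ is the sum of the norms of the coefficients of $P$. The closed unit disc is $\mathbb D$. A subspace lies *within $\varepsilon$* of a subspace $\mathcal V$ if all its unit vectors have distance at most $\varepsilon$ from $\mathcal V$. Throughout, $0<\varepsilon\le1/2$.

Let $S_j$ be the space of symmetric tensors in $(\mathbb C^{k+1})^{\otimes j}$, and put
$$K_j=\dim S_j=\binom{j+k}{k},\qquad v_j(\lambda)=(1,\lambda)^{\otimes j}\in S_j .$$
Linear functionals on $S_j$ correspond, through $v_j$, to polynomials of degree at most $j$. We have $S_{i+j}\subseteq S_i\otimes S_j$ and $v_{i+j}=v_i\otimes v_j$. For a nonsingular matrix $T$ acting on $S_r$ we write
$$e_T(\lambda)=Tv_r(\lambda)/\|Tv_r(\lambda)\| .$$

The first lemma is a weak form of Macaulay's bound on the growth of Hilbert functions.

**Lemma 2.1.** *Let $Y\subset\mathbb C^k$ be finite and $h(j)=\dim\operatorname{span}\{v_j(z):z\in Y\}$. Then $h(j)/K_j$ is nonincreasing in $j$.*

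*Proof.* The number $h(j)$ counts the standard monomials of degree at most $j$ for the ideal of $Y$ and a graded monomial order. Divisors of standard monomials are standard. Homogenize these monomials to degree $j$ with an extra variable, and let each exponent $\alpha\in\mathbb N^{k+1}$ send the weight $\alpha_i$ to $\alpha-e_i$, for $i=0,\dots,k$. Each exponent sends the total weight $j$. An exponent $\beta$ of degree $j-1$ receives at most $\sum_i(\beta_i+1)=j+k$. Thus $j\,h(j)\le(j+k)\,h(j-1)$, while $jK_j=(j+k)K_{j-1}$. ∎

**Lemma 2.2.** *Let $Y$ lie in an affine subspace of $\mathbb C^k$ of dimension $p$. If $|e_T(z)^*e_T(z')|\le\beta<1$ for all distinct $z,z'\in Y$, then $|Y|\le(2r/(1-\beta))^p$.*

*Proof.* Give projective space the distance $\arccos|x^*y|$, for unit vectors $x,y$. Normalize the $2p$-dimensional volume so that a linear $\mathbb P^p$ has volume one. The points $e_T(z)$ lie on a Veronese variety $X$ of dimension $p$ and degree $r^p$.

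We use two classical facts [8, Ch. III]. By Wirtinger's theorem, the volume of $X$ equals its degree. By Lelong's inequality, an open ball of radius $\theta\le\pi/2$ centered on $X$ meets $X$ in volume at least $\sin^{2p}\theta$. For $2\theta=\arccos\beta$ the balls around our points are disjoint, and $\sin^2\theta=(1-\beta)/2$. ∎

The bound in Lemma 2.2 does not depend on $T$, which leaves us free to adapt $T$ to $P$.

A matrix or vector is called *random* if its entries are independent and uniformly distributed in $\mathbb D$.

**Lemma 2.3.** *Let $0<\theta,\delta\le1$.*

1. *If $Y\in\mathbb C^{N\times p}$ has orthonormal columns, $A\in\mathbb C^{p\times p}$ is fixed, and $U\in\mathbb C^{N\times p}$ is random, then $\Pr(\sigma_{\min}(A+U^*Y)\le\theta)\le Np^2\theta^2$.*
2. *If $g\neq0$ is a polynomial of degree at most $D$ with integer coefficients, $y_0$ is fixed, and $y$ is random, then $\Pr(|g(y_0+\delta y)|<(\delta\theta)^D)\le D\theta^2$.*

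*Proof.* 1) If $\sigma_{\min}\le\theta$, then some row has distance at most $\sqrt p\,\theta$ from the span of the others. Condition on the other rows and take a unit vector $w$ that they annihilate. Some entry of $Yw$ has modulus at least $N^{-1/2}$. Hence the event has probability at most $Np\theta^2$ for each row.

2) Let $g$ have degree $a$ in its first variable, with leading coefficient $g_1$. Condition on the other variables. Except with probability $a\theta^2$, the first variable has distance at least $\delta\theta$ from all $a$ roots, and then $|g|\ge(\delta\theta)^a|g_1|$. Apply induction to $g_1$. ∎

Costs are counted in bit operations. The algorithms read as many leading digits of the input and of the random numbers as they need. In complexity statements, $k$ and $\eta>0$ are fixed, and implied constants may depend on them. We use two known tools.

**(T1)** Products, inverses, and Hermitian eigendecompositions of $N\times N$ matrices can be computed in $N^{\omega+\eta}(b+\log N)^{O(1)}$ operations, with error and failure probability at most $2^{-b}$. Here the matrices and the requested inverses have norm at most $2^b$. For eigendecompositions the error is a backward error [2, 9, 21].

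**(T2)** For a set given by polynomial inequalities with rational coefficients in a fixed number of real variables, one can compute a point in each connected component in polynomial time, to any requested number of digits [5].

## 3. Main results

For positive integers $m,q,r$ put
$$\rho=q^k\Big(m+\frac{kdn}{qr}\Big). \tag{3}$$
The polynomial $P$ enters the covering theorem only through the following count.

**Lemma 3.1.** *Let $m<n$, $q\ge2$, and $r\ge d$. For $s=1,\dots,N$, where $N\ge1$, let $x_s\in\ker P(z_s)$ and $\dim\ker P(z_s)\le m$. If the vectors $x_s\otimes v_{qr}(z_s)$ are linearly independent, then*
$$N<\rho\,\dim\operatorname{span}\{v_r(z_1),\dots,v_r(z_N)\}.$$

*Proof.* Let $Y=\{z_1,\dots,z_N\}$ and $j=qr$. Let $R_i$ be the space of functions on $Y$ given by polynomials of degree at most $i$, so that $\dim R_i=h(i)$. By assumption, the map
$$R_j^{1\times n}\to\mathbb C^N,\qquad g\mapsto\big(g(z_s)\,x_s\big)_s,$$
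is onto. For a generic matrix $U$ with $n-m$ columns, $U^*P(z)$ has full row rank at every $z\in Y$. Hence $f\mapsto fU^*P$ embeds $R_{j-d}^{1\times(n-m)}$ into the kernel of this map. It follows that
$$N\le n\,h(j)-(n-m)\,h(j-d)\le m\,h(j)+n\big(h(j)-h(j-d)\big).$$
By Lemma 2.1,
$$\frac{h(j-d)}{h(j)}\ge\prod_{i=1}^k\Big(1-\frac d{j+i}\Big)\ge1-\frac{kd}{j},\qquad \frac{h(j)}{h(r)}\le\prod_{i=1}^k\frac{qr+i}{r+i}<q^k .$$
Together these give $N<\rho\,h(r)$. ∎

**Theorem 3.2 (Covering theorem).** *Let $P$ be any matrix polynomial (1), let $m$ and $r$ be positive integers, and let $q=\lceil\log_2(n/\varepsilon)\rceil$. There are at most $(4r)^k$ subspaces of $\mathbb C^n$, each of dimension at most*
$$16\rho=16\,q^{k-1}\,(qm+kdn/r),$$
*with the following property. For every $\lambda\in\mathbb C^k$ with $\dim\ker P(\lambda)\le m$, the kernel of $P(\lambda)$ lies within $\varepsilon$ of one of them.*

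*Proof.* We may assume $16\rho<n$, since otherwise $\mathbb C^n$ will do. Then $m<n$, $q\ge2$, and $r\ge d$.

The tuples of $(4r)^k$ subspaces of dimension $\lfloor16\rho\rfloor$ form a compact set, and each $\lambda$ imposes a closed condition on them. It is therefore enough to treat a finite nonempty set $Y$ of points at which $1\le\dim\ker P\le m$.

Call $(z,x)$ a *pair* if $z\in Y$ and $x$ is a unit vector in $\ker P(z)$. Let $N$ be the dimension of the span of the vectors $x\otimes v_{qr}(z)$ over all pairs, and take determinants with respect to a fixed basis of this span. We maximize
$$\big|\det\big(x_s\otimes v_{qr}(z_s)\big)_{s=1}^N\big|\cdot\Psi(T)^q,\qquad \Psi(T)=\frac{|\det T|^{\rho}}{\prod_{s}\|Tv_r(z_s)\|}, \tag{4}$$
jointly over $N$ pairs $(z_s,x_s)$ and over nonsingular $T$ with $\|T\|\le1$.

*The maximum is attained.* There are finitely many tuples $(z_s)$, and for each of them the first factor attains its maximum over the $x_s$. Fix a tuple for which this maximum is positive. It suffices to show that $\Psi(T)\to0$ along every sequence with $\det T\to0$.

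Let $\sigma_1\le\dots\le\sigma_K$ be the singular values of $T$, where $K=K_r$, and put $\sigma_{K+1}=1$. Pass to a subsequence along which the right singular vectors converge to $w_1,\dots,w_K$. Let $F_i=\operatorname{span}(w_1,\dots,w_i)$, and let $N_i$ be the number of $s$ with $v_r(z_s)\in F_i$. Lemma 3.1 gives $N_i<\rho i$ for $i\ge1$. If $v_r(z_s)\in F_i\setminus F_{i-1}$, then eventually $\|Tv_r(z_s)\|\ge c\,\sigma_i$ with a constant $c>0$. Summation by parts yields
$$\log\Psi(T)\le O(1)-\sum_{i=1}^K(\rho i-N_i)\,(\log\sigma_{i+1}-\log\sigma_i).$$
The right side tends to $-\infty$, because $\sigma_1\to0$.

*Two consequences of maximality.* Fix a maximizer and write $e_s=e_T(z_s)$. For a unit vector $u$ and small $t>0$, the matrix $(I-tuu^*)T$ is admissible. Differentiating $\log\Psi$ at $t=0$ gives
$$\sum_{s=1}^N|u^*e_s|^2\le\rho\qquad\text{for every unit vector }u\in S_r. \tag{5}$$
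For this $T$, the chosen pairs maximize the absolute determinant of the vectors $x_s\otimes v_r(z_s)^{\otimes q}/\|Tv_r(z_s)\|^q$. By Cramer's rule, the corresponding vector of any pair $(z,x)$ is a combination of these with coefficients $|c_s|\le1$. Applying $I\otimes(u^*T)^{\otimes q}$ to this relation gives
$$\big(u^*e_T(z)\big)^q\,x=\sum_{s=1}^Nc_s\,(u^*e_s)^q\,x_s. \tag{6}$$

*The subspaces.* Let $\mathcal V_u=\operatorname{span}\{x_s:|u^*e_s|>1/4\}$. By (5), $\dim\mathcal V_u\le16\rho$. If $|u^*e_T(z)|\ge1/2$, then (5) and (6) give
$$\operatorname{dist}(x,\mathcal V_u)\le2^q\cdot4^{2-q}\rho\le n2^{-q}\le\varepsilon$$
for every unit vector $x\in\ker P(z)$. Finally, let $u$ run through a maximal subset of $e_T(Y)$ whose pairwise inner products have modulus at most $1/2$. By Lemma 2.2 it has at most $(4r)^k$ elements. By maximality, every $z\in Y$ satisfies $|u^*e_T(z)|>1/2$ for one of them. ∎

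**Proposition 3.3.** *For $n\ge k$ there is an $n\times n$ polynomial (1) of degree one, all of whose kernels have dimension at most $k$, with the following property. If every kernel lies within $1/2$ of one of $M$ subspaces of dimension at most $D$, then $M\ge(3n/(4D))^k$.*

*Proof.* Take a diagonal matrix with generic affine entries. Any $k$ coordinate vectors span one of its kernels. The orthogonal projector onto one of the subspaces has trace at most $D$, so the subspace is within $1/2$ of at most $D'=\lfloor4D/3\rfloor$ coordinate vectors. If $D'\le n$, then $M\ge\binom nk/\binom{D'}k\ge(n/D')^k$. Otherwise the claim is trivial. ∎

The maximization in (4) needs the null vectors that one would like to compute. In the next theorem we replace them by the null space of a Macaulay matrix of low degree. This requires a small random perturbation. We write $\mathrm{poly}$ for a quantity bounded by $(r\ell)^{O(1)}$.

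**Theorem 3.4.** *Let $\ell\ge d$ be an integer that exceeds a constant depending on $k$. Let $r\ge(k+1)d$ and $r^2\le n\le2^\ell$. Let $Q_1$ be an $(n-1)\times n$ polynomial (1) with $\|Q_1\|\le2^\ell$, and let $Q=Q_1+2^{-\ell}E$, where $E$ has degree $d$ and random coefficients.*

*With probability at least $1-2^{-\ell}$, one can compute in $n^{\omega+\eta}\,\mathrm{poly}$ operations a nonsingular matrix $T$, a set $\mathcal U\subset S_r$ of at most $(40r)^k$ unit vectors, and matrices $V_u$, $u\in\mathcal U$, with at most $\ell^{k+3}n/r$ orthonormal columns, such that for every $\lambda\in\mathbb C^k$:*

*(a) some $u\in\mathcal U$ satisfies $|u^*e_T(\lambda)|\ge0.9$;*

*(b) if $u\in\mathcal U$ and $|u^*e_T(\lambda)|\ge1/4$, then $\ker Q(\lambda)$ lies within $2^{-\ell}$ of the range of $V_u$.*

*The matrices $T$ and $uu^*$ are rational in tensor coordinates, and the $V_u$ are delivered to any $\mathrm{poly}$ number of digits.*

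*Proof.* Let $q=\ell+1$, and write $Q(\lambda)x=\mathbf Q\,(x\otimes v_d(\lambda))$. For $j\ge d$, the *Macaulay matrix* $M_j$ is the restriction of $\mathbf Q\otimes I$ to $\mathbb C^n\otimes S_j\subseteq\mathbb C^n\otimes S_d\otimes S_{j-d}$. Its transpose is the map $f\mapsto fQ$ on polynomial rows of degree at most $j-d$. Let $B_i$ be an orthonormal basis of $\ker M_{ir}$, and set
$$\mathcal N_0=\mathbb C^n,\qquad\mathcal N_i=(I\otimes T^{\otimes i})\ker M_{ir}\subseteq\mathbb C^n\otimes S_r^{\otimes i},\qquad i=1,\dots,q.$$
Applying $u^*$ to the last tensor factor defines a map $C_i(u):\mathcal N_i\to\mathcal N_{i-1}$. Define a positive semidefinite matrix $\Gamma$ on $S_r$ by
$$u^*\Gamma u=\sum_{i=1}^q\|C_i(u)\|_F^2 .$$
Assume that the conclusions of Lemma A.1 hold, with the integer $\kappa$ given there, and put $\rho'=\kappa q^{k+1}$. We first find $T$ with $\|\Gamma\|\le3\rho'$. This takes the place of (5).

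*A bounded potential.* For $\|T\|\le1$ let $G_i$ be the compression of $(T^*T)^{\otimes i}$ to $S_{ir}$, and let
$$\Phi(T)=\rho'\log\det(T^*T)-\sum_{i=1}^q\frac1i\log\det\big(B_i^*(I\otimes G_i)B_i\big).$$
Then $\Phi(I)=0$. Let $\Pi$ be the orthogonal projector from $S_r^{\otimes i}$ onto $S_{ir}$. Its partial trace onto any one factor commutes with the irreducible action of the unitary group $U(k+1)$ on $S_r$. By Schur's lemma this partial trace is $(K_{ir}/K_r)I$. Jensen's inequality, applied in an eigenbasis of $G_i$, therefore gives
$$\log\det G_i\ge\operatorname{tr}\big(\Pi\log\big((T^*T)^{\otimes i}\big)\big)=i\,\frac{K_{ir}}{K_r}\log\det(T^*T)\ge i\,q^k\log\det(T^*T).$$
With Lemma A.1(b) we obtain $\Phi(T)\le n\cdot\mathrm{poly}$.

*The iteration.* Start with $T=I$. Suppose that a unit vector $u$ satisfies $u^*\Gamma u\ge2\rho'$. Replace $T$ by $(I-\frac1{16q}uu^*)T$. The square of the new factor is $I-tuu^*$ with $\frac1{16q}\le t\le\frac1{8q}$.

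The $i$th determinant in the sum defining $\Phi$ is multiplied by $\det X_i$, where $X_i$ is the compression of $I\otimes(I-tuu^*)^{\otimes i}$ to $\mathcal N_i$. For integers $0\le a\le q$ we have $1-(1-t)^a\ge\frac78at$. Hence $I-(I-tuu^*)^{\otimes i}$ dominates $\frac78t$ times the sum of the projectors $uu^*$ on the $i$ factors. The tensors in $\mathcal N_i$ are symmetric in these factors, so
$$-\log\det X_i\ge\operatorname{tr}(I-X_i)\ge\tfrac78\,t\,i\,\|C_i(u)\|_F^2 .$$
Thus $\Phi$ grows by at least $\frac74t\rho'+\rho'\log(1-t)\ge t\rho'/2$. Since $\rho'\ge n/r$, at most $\mathrm{poly}$ steps are possible. An approximation of $\Gamma$ either shows that $\|\Gamma\|\le3\rho'$ or supplies a rational direction $u$ for another step.

*The subspaces.* Let $\|\Gamma\|\le3\rho'$ and $\|u\|=1$. Each $C_i(u)$ is the sum of a matrix of norm at most $1/8$ and a matrix of rank at most $64\|C_i(u)\|_F^2$. By telescoping, the product
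$$F_u=C_1(u)\cdots C_q(u):\mathcal N_q\to\mathbb C^n$$
is within $8^{-q}$ of a matrix of rank at most $192\rho'\le\ell^{k+3}n/r$. An approximate eigendecomposition of $F_uF_u^*$ gives $V_u$ with at most this many columns and $\|(I-V_uV_u^*)F_u\|\le2\cdot8^{-q}$.

If $x$ is a unit vector in $\ker Q(\lambda)$, then $x\otimes e_T(\lambda)^{\otimes q}$ is a unit vector in $\mathcal N_q$. Its image under $F_u$ is $(u^*e_T(\lambda))^qx$. In the situation of (b), the distance from $x$ to the range of $V_u$ is thus at most $4^q\cdot2\cdot8^{-q}=2^{-\ell}$.

We build $\mathcal U$ greedily. As long as (T2) finds a point $\lambda$ that violates (a), we add a unit vector with rational direction within $0.05$ of $e_T(\lambda)$. The points found satisfy Lemma 2.2 with $\beta=0.95$, so there are at most $(40r)^k$ of them.

*The cost.* The spaces $S_r^{\otimes i}$ are never formed. We work in $\mathbb C^n\otimes S_{ir}$, of dimension $n\cdot\mathrm{poly}$, with the inner product $I\otimes G_i$. The matrix $G_i$ is obtained by expanding
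$$v_{ir}(z)^*G_i\,v_{ir}(z')=\big(v_r(z)^*T^*T\,v_r(z')\big)^i .$$
In these coordinates $C_i(u)$ is the transpose of multiplication by the polynomial $u^*Tv_r(\lambda)$, composed with the orthogonal projector onto $\ker M_{ir}$. After $\mathrm{poly}$ steps, $T$ and $G_i$ have condition numbers at most $2^{\mathrm{poly}}$. By Lemma A.1(a), so does $M_{ir}$. Hence (T1), with $b=\mathrm{poly}$, computes the projectors, $\Gamma$, and all $F_u$ to the required accuracy. ∎

## 4. Two methods

We now consider a system that is linear in $x$ and polynomial in $\lambda$,
$$A(\lambda)\,x=b(\lambda),\qquad\lambda=(\mu,\nu)\in\mathbb C^{k-p}\times\mathbb C^p,\quad0\le p\le k. \tag{7}$$
The parameter $\mu$ is supplied later, and the unknowns are $\nu$ and $x$. We assume that $P=[A,\,-b]$ has degree at most $d$, at most $n$ rows and columns, and $\|P\|\le1$. Since the vectors $x$ are too long to be listed, we return $c^*x$ for a prescribed unit vector $c$.

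Put $L=d+\lceil\log_2(n/\varepsilon)\rceil$. A parameter $\mu\in\mathbb D^{k-p}$ is *admissible* if its real and imaginary parts are multiples of $2^{-L}$. A solution $(\nu,x)$ is *$\varepsilon$-regular* if $\nu\in\mathbb D^p$ and the Jacobian $J$ of $Ax-b$ with respect to $(\nu,x)$ satisfies $\|Jy\|\ge\varepsilon\|y\|$ for all $y$. Nothing is assumed about the other solutions.

The first method projects $P$ repeatedly. It uses $\ell=C_0L^2$ and $r=\ell^a$ with large integer constants $C_0$ and $a$. Let $C$ be the matrix with the two rows $(c^*,0)$ and $(0,1)$.

---

**Algorithm 1: A tree of projections.**

**Input:** a polynomial $P'$ with $n'$ columns and a $2\times n'$ matrix $C'$ (initially $P$ and $C$).

1. If $n'<r^2$, store $P'$ and $C'$ as a leaf and return.
2. Draw a random matrix $U$ with $n'-1$ columns.
3. Apply Theorem 3.4 to $Q_1=U^*P'$, and store $T$ and $\mathcal U$.
4. For each $u\in\mathcal U$, form $P'V_u$. Replace the block row $\mathbf P$ of its coefficients by $(\mathbf P^*\mathbf P)^{1/2}$, and recurse on this polynomial and $C'V_u$.

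---

The replacement in line 4 keeps the number of rows small and leaves $\|P'(\lambda)V_uy\|$ unchanged for all $\lambda$ and $y$. Thus every node represents $PV$ for a matrix $V$ with orthonormal columns, which is never formed.

The second method extracts the solutions for a given $\mu$. Its thresholds $\beta$ and $\delta$ are specified in the proof below.

---

**Algorithm 2: Extraction of solutions.**

**Input:** the tree and an admissible $\mu$. Start at the root.

1. At an inner node, look for a point $\lambda=(\mu,\nu)$, $\nu\in\mathbb C^p$, with $|u^*e_T(\lambda)|<1/4$ for all $u$ selected so far. If there is one, select $u\in\mathcal U$ with $|u^*e_T(\lambda)|\ge0.9$, and repeat. Then visit the selected children.
2. At a leaf, let $c_1^*,c_2^*$ be the rows of $C'$. Form $G(\nu)=P'(\mu,\nu)^*P'(\mu,\nu)+\delta^2I$ and $H(\nu)=G(\nu)-\beta^2c_2c_2^*$.
3. Compute a point $\nu'$ in each connected component of $\{\nu\in\mathbb D^p:\det H(\nu)<0\}$. With $w=G(\nu')^{-1}c_2$, return $\nu'$ and $s'=c_1^*w/c_2^*w$ to $\ell$ binary digits.

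---

**Theorem 4.1.** *Algorithm 1 takes $n^{\max(k,\omega)+\eta}L^{O(1)}$ operations. Algorithm 2 takes $n^{p+\eta}L^{O(1)}$ operations, and $L^{O(1)}$ operations if $p=0$. With probability at least $1-\varepsilon$, the following holds for all admissible $\mu$.*

*(a) For every returned pair $(\nu',s')$ there is $x'$ with $\|x'\|\le6/\varepsilon$, $\|A(\mu,\nu')x'-b(\mu,\nu')\|\le\varepsilon$, and $|s'-c^*x'|\le\varepsilon$.*

*(b) For every $\varepsilon$-regular solution $(\nu,x)$, some returned pair satisfies $\|\nu'-\nu\|\le\varepsilon$ and $|s'-c^*x|\le\varepsilon$.*

*Proof.* In this proof the constants in $O(L)$ do not depend on $C_0$.

*Cost.* Let $\phi=r/\ell^{k+3}$, and choose $a$ so that $40r\le\phi^{1+\eta/k}$. A node at depth $h$ has at most $n/\phi^h$ columns. Below the root it has at most $K_d$ times as many rows as columns. There are at most $\phi^{h(k+\eta)}$ nodes at depth $h$, and $\phi^h\le n$, so the depth is at most $L$. The work at depth $h$ is at most
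$$\phi^{h(k+\eta)}\,(n/\phi^h)^{\omega+\eta}\,L^{O(1)}\le n^{\max(k,\omega)+\eta}L^{O(1)} .$$
We abort if a node exceeds its budget. All nodes succeed except with probability $2^{O(L)-\ell}$. We carry enough digits that, at every node and for all $\lambda\in\mathbb D^k$,
$$\big|\,\|P'(\lambda)y\|-\|P(\lambda)Vy\|\,\big|\le2^{-\ell}\|y\|,\qquad\|C'-CV\|\le2^{-\ell}. \tag{8}$$

Consider two points found at one node in line 1 of Algorithm 2. Their images under $e_T$ form an angle of at least $\arccos\frac14-\arccos0.9>\arccos\frac23$. By Lemma 2.2, at most $(6r)^p$ children are selected. Hence at most $n^{p+\eta}$ nodes are visited at each depth, and only one if $p=0$. By (T2), each visit costs $L^{O(1)}$.

*Isolation of regular solutions.* Let $(\nu,x)$ be $\varepsilon$-regular and $\lambda=(\mu,\nu)$. Then $\sigma_{\min}(A(\lambda))\ge\varepsilon$ and $\|x\|\le1/\varepsilon$. For increments $\Delta\nu$ and $\Delta x$ with $\|\Delta\nu\|\le1$, the residual differs from its linearization by at most $2^{O(L)}\|\Delta\nu\|\,\|(\Delta\nu,\Delta x)\|$. So there is a radius $\rho_0=2^{-O(L)}\le\varepsilon/2$, the same for all such solutions, with
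$$\|A(\mu,\nu')x'-b(\mu,\nu')\|\ge\tfrac\varepsilon2\,\|(\nu'-\nu,\,x'-x)\|\qquad\text{if }\|\nu'-\nu\|\le\rho_0. \tag{9}$$
By a packing argument, there are at most $2^{O(L)}$ regular solutions for all admissible $\mu$ together. We set $\beta=\varepsilon\rho_0/4$ and $\delta=\beta\varepsilon/4$.

*Descent through the tree.* Fix a regular solution, and let $y$ be the unit vector in the direction $(x,1)$, so that $P(\lambda)y=0$. At each node follow the first selected child with $|u^*e_T(\lambda)|\ge1/4$. Let $\tau_h$ be the distance from $y$ to the range of $V$ at depth $h$. Then $\tau_0=0$.

By interlacing and (8), the $(n'-1)$st largest singular value of $P'(\lambda)$ is at least $\varepsilon/2$ at every inner node. The matrix $U$ drawn at a node is independent of the path that leads there. Apply Lemma 2.3(1) to the $n'-1$ leading left singular vectors of $P'(\lambda)$. It gives
$$\sigma_{n'-1}(Q(\lambda))\ge2^{-O(L)}$$
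for the perturbed polynomial $Q$ of that node. By a union bound this holds along the paths of all regular solutions, except with probability $\varepsilon/2$.

The vector $V^*y$ satisfies $\|Q(\lambda)V^*y\|\le2^{O(L)}(\tau_h+2^{-\ell})$. Its distance from $\ker Q(\lambda)$ obeys a bound of the same form. Theorem 3.4(b) now gives
$$\tau_{h+1}\le2^{O(L)}(\tau_h+2^{-\ell}).$$
At the leaf, the distance is therefore at most $2^{O(L^2)-\ell}$. For large $C_0$, both this number and $2^{-\ell}$ are below $\delta^2/100$.

*The leaves.* The matrix $G$ is positive definite, and $\det H=(1-\beta^2c_2^*G^{-1}c_2)\det G$. Hence $\det H<0$ if and only if $H$ has a negative eigenvalue. In that case $w=G^{-1}c_2$ satisfies $w^*Hw<0$. By (8), the vector $y'=Vw$ then has a last entry $\zeta$ with
$$\|P(\mu,\nu')y'\|^2+\tfrac12\delta^2\|y'\|^2<\beta^2|\zeta|^2 .$$
Writing $y'=\zeta\,(x',1)$, we find that $x'$ has residual below $\beta$ and norm below $\sqrt2\beta/\delta<6/\varepsilon$. This proves (a), since the final rounding and the error in $C'$ contribute only $2^{O(L)-\ell}$.

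For (b), the last entry of $y$ has modulus at least $\varepsilon/2$. At the leaf reached above, the quadratic form of $H(\nu)$ at $V^*y$ is thus at most $\delta^2-\beta^2\varepsilon^2/4+\delta^2=-2\delta^2$. So $\nu$ belongs to the set in line 3. By (9), each point $\nu'$ of this set with $\|\nu'-\nu\|\le\rho_0$ satisfies
$$\|(\nu'-\nu,\,x'-x)\|\le2\beta/\varepsilon=\rho_0/2.$$
The component of $\nu$ therefore stays within $\rho_0/2$ of $\nu$, and the pair returned for it satisfies (b). ∎

## 5. Comparison to operator determinants

Let $P_1,\dots,P_s$, with $s$ fixed, be polynomials in $\lambda=(\mu,\nu)$ of degree at most $d$. Assume that they have at most $n$ rows and columns and that $\|P_i\|\le1$. For given $\mu$, we call $\nu$ an *eigenvalue* if $P_i(\mu,\nu)x_i=0$ for unit vectors $x_1,\dots,x_s$. This includes polynomial, rectangular, and overdetermined multiparameter problems. Put
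$$\gamma(\nu)=\min\Big\|\Big(P_i\dot x_i+\sum_{t=1}^p\dot\nu_t\,\frac{\partial P_i}{\partial\nu_t}\,x_i\Big)_{i=1}^s\Big\|, \tag{10}$$
where the minimum is over unit vectors $(\dot\nu,\dot x_1,\dots,\dot x_s)$ with $\dot x_i\perp x_i$. Then $1/\gamma$ is a condition number for the eigenvalue together with its eigenvectors. It is infinite if one of the kernels has dimension greater than one.

**Corollary 5.1.** *With the costs and the probability stated in Theorem 4.1, one obtains for every admissible $\mu$ a list with the following properties. Each eigenvalue $\nu\in\mathbb D^p$ with $\gamma(\nu)\ge\varepsilon$ is within $\varepsilon$ of a listed point. For each listed point $\nu'$ there are unit vectors $x_i'$ with $\|P_i(\mu,\nu')x_i'\|\le\varepsilon$ for all $i$.*

*Proof.* Let $\nu\in\mathbb D^p$ have $\gamma(\nu)\ge\varepsilon$, and let $\nu'\ne\nu$ be an eigenvalue at distance $t\le1$, with eigenvectors $x_i'$. If some $x_i'$ is orthogonal to $x_i$, insert it as the only nonzero component in (10). Otherwise scale so that $x_i'=x_i+\dot x_i$ with $\dot x_i\perp x_i$, and take $\dot\nu=\nu'-\nu$. Both cases give
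$$\varepsilon\le2^{O(L)}\,t. \tag{11}$$
Hence there are at most $2^{O(L)}$ such eigenvalues $\nu$ for all admissible $\mu$ together. By Lemma 2.3(1), random vectors $a_i$ satisfy $|a_i^*x_i|\ge2^{-O(L)}$ for all of them, except with probability $\varepsilon/2$.

The bordered system $P_i(\lambda)x_i=0$, $a_i^*x_i=1$, $i=1,\dots,s$, has the form (7). Write a variation of its solution $x_i/(a_i^*x_i)$ as $(\alpha_ix_i+\dot x_i)/(a_i^*x_i)$ with $\dot x_i\perp x_i$. The equations $P_ix_i=0$ control $\dot\nu$ and the $\dot x_i$ through (10), and the bordering rows then control the $\alpha_i$. After scaling the system to norm one, the solution is therefore $2^{-O(L)}$-regular.

Apply Theorem 4.1 with a sufficiently small tolerance $2^{-O(L)}$. For the returned points, the bordering rows force $\|x_i'\|\ge1/(2\sqrt n)$, so the residuals remain small after normalization. ∎

The corollary allows other eigenvalues to be multiple, infinite, or not isolated. For problem (2), a backward error removes all assumptions on conditioning.

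**Theorem 5.2.** *Fix $k$ and $\eta>0$, and let (2) have $n\times n$ coefficients of norm at most one. A randomized algorithm using*
$$n^{\max(k,\omega)+\eta}\,\log^{O(1)}(n/\varepsilon)$$
*bit operations returns, with probability at least $1-\varepsilon$, a list of $n^k$ points with the following property. They can be matched within $\varepsilon$ to the $n^k$ eigenvalues of a problem (2) whose coefficients differ from the given ones by at most $\varepsilon$.*

*Proof.* Perturb the problem as in Lemma A.2, and let $R=2^{O(L)}$ be the bound given there. Substitute $\lambda=R\nu$, scale the equations to norm one, and apply Corollary 5.1 with $p=k$ and tolerance $\varepsilon'=2^{-C_1L}$.

For a large constant $C_1$, Lemma A.2(a) shows that all eigenvalues are found. Each listed point is an exact eigenvalue after the constant coefficients are changed by $2^{O(L)}\varepsilon'$. By Lemma A.2(b), it lies within $2^{O(L)}\varepsilon'$ of an eigenvalue of the perturbed problem. By (11), distinct eigenvalues are at least $2^{-O(L)}$ apart. These implied constants do not depend on $C_1$.

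For large $C_1$ the list thus consists of $n^k$ well-separated clusters. We keep one point from each by sorting the points into a grid and comparing neighboring cells. ∎

Operator determinants turn (2) into pencils of size $n^k$. Solving these takes order $n^{3k}$ operations, or $n^{k\omega+\eta}$ with fast linear algebra. Homotopy methods [11, 20] avoid the large matrices, but follow one path for each eigenvalue and work with dense matrices of order $n$ on each path. The contour method of [13] finds the eigenvalues in a prescribed region. Block Macaulay methods [23] raise the degree until the null space determines all eigenvalues.

Here the degree $qr$ is only polylogarithmic, because the null space is used to split the problem into smaller ones. For $k\ge3$ the resulting cost per eigenvalue is $n^\eta\operatorname{polylog}(1/\varepsilon)$. For $\eta<1$, fixed $\varepsilon$, and large $n$, this is less than the cost of writing down one eigenvector.

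## 6. Applications

### 6.1. Parameter-dependent linear systems and spectra

Let $A(\lambda)$ be square, and apply Theorem 3.2 with $m=1$ to $[A,\,-b]$. We obtain $(4r)^k$ reduced bases whose size is $O(1+dn/r)$, up to logarithmic factors. Wherever $A(\lambda)$ is nonsingular, one of them approximates $x=A(\lambda)^{-1}b(\lambda)$ with error at most $\varepsilon(1+\|x\|^2)^{1/2}$. This holds arbitrarily close to resonances.

Theorem 4.1 with $p=0$ gives the computational counterpart. After preprocessing, $c^*A(\lambda)^{-1}b(\lambda)$ is evaluated to accuracy $\varepsilon$ in $L^{O(1)}$ operations, at every admissible $\lambda$ with $\sigma_{\min}(A(\lambda))\ge\varepsilon$.

Likewise, apply Corollary 5.1 with $p=1$ to a suitably scaled polynomial $H(\mu)-\nu I$, where $H$ need not be Hermitian. After preprocessing, all eigenvalues of $H(\mu)$ in $\mathbb D$ with $\gamma\ge\varepsilon$ are found in $n^{1+\eta}L^{O(1)}$ operations for each admissible $\mu$. The matrix $H(\mu)$ is never formed.

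### 6.2. ZGV points

Let $H(\xi)$ be a matrix polynomial that is Hermitian for real wave vectors $\xi\in\mathbb R^t$, and let $\sigma(\xi)$ be a simple eigenvalue, the squared frequency. With $W=H(\xi)-\sigma I$ and a fixed vector $a$, the condition $\nabla\sigma=0$ becomes
$$Wu=0,\quad a^*u=1,\qquad Wu_i+\frac{\partial H}{\partial\xi_i}\,u=0,\quad a^*u_i=0,\qquad i=1,\dots,t,$$
provided that $a$ is not orthogonal to the eigenvector. For $t=1$ these are the equations of [18] with normalization rows added. The system has the form (7) with $k=p=t+1$.

At such a point, the first two linearized equations give $\dot\sigma=0$ and $\dot u=\sum_i\dot\xi_iu_i$. Multiplying the linearized equations for the $u_i$ by $u^*$ then gives $(\nabla^2\sigma)\dot\xi=0$. So the Jacobian is nonsingular whenever the Hessian is.

After scaling the region of interest into the unit polydisc, Theorem 4.1 lists approximations to all ZGV points that are $\varepsilon$-regular solutions of this system. Up to the factor $L^{O(1)}$, the cost is $n^{3+\eta}$ for plates with a two-dimensional wave vector and $n^{4+\eta}$ for three-dimensional wave vectors.

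## 7. Conclusions

For fixed $k$ and $d$, the kernels of bounded dimension of any matrix polynomial can be approximated by about $(n/D)^k$ subspaces of dimension $D$. This count is sharp up to logarithmic factors. Projecting onto such subspaces before eliminating variables solves multiparameter eigenvalue problems with $k\ge3$, up to a small backward error, in time nearly linear in the number of eigenvalues.

We have not determined the smallest possible power of the logarithm in Theorem 3.2. A practical implementation would also need replacements for the high working precision and for the exact algebraic steps.

## Appendix A. Random perturbations

**Lemma A.1.** *In the setting of Theorem 3.4 there is an explicit integer $\kappa$ with $n/r\le\kappa\le(k^2+k+1)\,dn/r$ such that, with probability at least $1-2^{-2\ell}$, the following holds for $j=r,2r,\dots,qr$.*

*(a) The matrix $M_j$ has full row rank and condition number at most $2^{\mathrm{poly}}$.*

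*(b) If $B$ is an orthonormal basis of $\ker M_j$ and $0\prec G\preceq I$ acts on $S_j$, then*
$$\det\big(B^*(I\otimes G)B\big)\ge2^{-n\cdot\mathrm{poly}}\,(\det G)^\kappa .$$

*Proof.* Monomial bases differ from orthonormal ones by diagonal scalings of size $2^{O(j)}$. These are absorbed in the bounds, and $\|M_j\|\le2^{\mathrm{poly}}$.

(a) By Lemma 2.3(1), $\sigma_{n-1}(Q(0))\ge2^{-O(\ell)}$ except with probability $2^{-3\ell}$. The coefficients of $f$ can then be recovered from those of $fQ$ in order of increasing degree, with a loss of $2^{O(\ell)}$ in each degree. Hence $\|f\|\le2^{\mathrm{poly}}\|fQ\|$.

(b) Let
$$s=\Big\lfloor\frac r{(k+1)d}\Big\rfloor,\qquad b=\Big\lfloor\frac{n-1}{s+k}\Big\rfloor,\qquad\kappa=n-bs .$$
Then $kn/(s+k)\le\kappa\le kn/(s+k)+s$. Since $r^2\le n$, this gives the stated bounds on $\kappa$. Let $Z$ be an orthonormal basis of the part of $\mathbb C^n\otimes S_j$ supported on the first $bs$ coordinates of $\mathbb C^n$.

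We first exhibit one polynomial for which $M_jZ$ is injective. Use homogeneous variables $\lambda_0,\dots,\lambda_k$. Consider the $(s+k)\times s$ Toeplitz matrix that multiplies polynomials in $t$ of degree less than $s$ by $\sum_{i=0}^k\lambda_i^dt^i$. It has full column rank at every nonzero point, so its maximal minors are forms of degree $ds$ without a common nonzero root. By Macaulay's theorem [19], such forms generate all forms of degree greater than $(k+1)(ds-1)$, and hence all forms of degree $j$.

By the adjugate formula, every row of $s$ forms of degree $j$ is then a polynomial combination of the rows of this matrix. Place $b$ copies of it on the diagonal and pad with zeros to size $(n-1)\times n$. For this polynomial the transpose of $M_jZ$ is onto, as required.

It follows that some maximal minor of $M_jZ$, in monomial bases, is a nonzero integer polynomial in the coefficients of $Q$. Its degree is at most $nK_j$. By Lemma 2.3(2) and the Cauchy–Binet formula,
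$$\det(Z^*M_j^*M_jZ)\ge2^{-n\cdot\mathrm{poly}}$$
except with probability $2^{-4\ell}$. Since $I-BB^*\succeq M_j^*M_j/\|M_j\|^2$, Sylvester's determinant identity gives
$$\det\big(B^*(I-ZZ^*)B\big)=\det\big(Z^*(I-BB^*)Z\big)\ge2^{-n\cdot\mathrm{poly}} .$$

Let $B'$ consist of the rows of $B$ that belong to the last $\kappa$ coordinates of $\mathbb C^n$. Factor $B'=OR$, where $O$ has orthonormal columns and $R$ is square. We have just shown that $|\det R|^2\ge2^{-n\cdot\mathrm{poly}}$. Moreover,
$$B^*(I\otimes G)B\succeq R^*O^*(I_\kappa\otimes G)\,OR .$$
By interlacing and $G\preceq I$, we have $\det(O^*(I_\kappa\otimes G)O)\ge(\det G)^\kappa$. This proves (b). ∎

**Lemma A.2.** *Perturb the coefficients of the problem in Theorem 5.2 by a vector that is uniformly distributed in the Euclidean ball of radius $\varepsilon$. There is $R=2^{O(L)}$ such that the following holds with probability at least $1-\varepsilon/2$.*

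*(a) The perturbed problem has exactly $n^k$ eigenvalues, and each satisfies $\|\lambda\|\le R$ and $\gamma(\lambda)\ge1/R$.*

*(b) After any further perturbation of size $t\le1/R$, every eigenvalue is within $Rt$ of one of these.*

*Proof.* Let $\Delta_0,\dots,\Delta_k$ be the operator determinants of (2). If $\Delta_0$ is nonsingular, the matrices $\Delta_0^{-1}\Delta_j$ commute, and their joint eigenvalues are the eigenvalues of (2) [1]. Let $g$ be the product of $\det\Delta_0$ and the discriminant of $\det(\Delta_1-\lambda_1\Delta_0)$ with respect to $\lambda_1$. This is a polynomial of degree $n^{O(1)}$ in the coefficients, and generic diagonal coefficients show that it is nonzero. Where $g\ne0$ there are exactly $n^k$ distinct eigenvalues. By Bézout's theorem, they are simple common zeros of the polynomials $\det W_i$.

Suppose that a proper algebraic subset of $\mathbb R^N$ is defined by polynomials of degree at most $D$. By [4], a uniform point in a ball of radius $\varepsilon$ lies within $\theta$ of it with probability $O(ND\theta/\varepsilon)$. Hence, except with probability $\varepsilon/2$, the polynomial $g$ has no zero within a distance $\theta=2^{-O(L)}$ of the perturbed problem.

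Let $\lambda\ne0$ be an eigenvalue of a problem within $\theta/2$ of the perturbed one, with unit eigenvectors $x_i$. Adding $\bar\lambda_jA_{i0}/\|\lambda\|^2$ to each $A_{ij}$, $j\ge1$, produces a problem with $\sum_{j\ge1}\lambda_jA_{ij}x_i=0$ for all $i$. Its $\Delta_0$ annihilates $x_1\otimes\dots\otimes x_k$, so $g=0$ there. It follows that $\|\lambda\|\le2^{O(L)}$. The eigenvalues are thus bounded holomorphic functions on the ball of radius $\theta/2$, and the Schwarz lemma gives (b).

It remains to bound $\gamma=\gamma(\lambda)$ for the perturbed problem. Simplicity gives $\gamma>0$, and we may assume $\gamma\le1/2$. Let $(\dot\lambda,\dot x_1,\dots,\dot x_k)$ attain the minimum in (10), with residuals $f_1,\dots,f_k$.

If $\|\dot\lambda\|\ge\sqrt\gamma$, subtract
$$f_i\,x_i^*\;\dot\lambda^*(z-\lambda)/\|\dot\lambda\|^2$$
from $W_i(z)$. This keeps the eigenvalue and makes all residuals zero. The derivative of each $\det W_i$ in the direction $\dot\lambda$ then vanishes.

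If $\|\dot\lambda\|<\sqrt\gamma$, then some $\dot x_i$ has norm at least $(2k)^{-1/2}$ and satisfies $\|W_i(\lambda)\dot x_i\|=O(\sqrt\gamma)$. Subtracting $W_i(\lambda)\dot x_i\dot x_i^*/\|\dot x_i\|^2$ from $A_{i0}$ gives $W_i(\lambda)$ a kernel of dimension at least two.

In both cases a perturbation of size at most $2^{O(L)}\sqrt\gamma$ makes $\lambda$ a common zero that is not simple, so $g=0$. This size must be at least $\theta$, which gives $\gamma\ge2^{-O(L)}$. ∎
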